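\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{notation}{Notation}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}^{2}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\tpi}{\widetilde{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hyp}[1]{\ensuremath{(\mathbf{H}_{#1})}}

\begin{document}

\title{A Short Proof of Risk-sensitive Optimality Conditions:\\
Monotone Fully Coupled Forward-Backward Stochastic Differential Equations with Jumps}
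\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the risk-sensitive maximum principle of Khallout and Chala, in corrected form. The system is a fully coupled forward-backward equation with jumps whose coefficients are Lipschitz, monotone and continuously differentiable, and the control domain is convex. The necessary condition is a variational inequality, proved for bounded costs. The sufficient condition is proved under convexity and an integrability condition at the candidate control. One contraction solves both the state equation and the adjoint equation, and one integration by parts gives both optimality conditions. Examples show that the necessary condition is false as originally printed.
\end{abstract}

\section{Introduction}

The stochastic maximum principle goes back to Kushner \cite{Kushner} and Bismut \cite{Bismut}. Peng \cite{Peng} treated controlled diffusion coefficients on nonconvex domains, and Tang and Li \cite{TangLi} added jumps. Exponential, or risk-sensitive, costs were studied by El Karoui and Hamad\`ene \cite{EH}, Lim and Zhou \cite{LimZhou}, and Djehiche, Tembine and Tempone \cite{DTT}.

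Monotone fully coupled forward-backward stochastic differential equations (FBSDEs in short) are usually solved by the method of continuation \cite{HuPeng,PengWu,Wu}. Their risk-neutral control with jumps is studied in \cite{Meng09,Shi,LiMin}. Lin and Shi obtained risk-sensitive global maximum principles for fully coupled Brownian systems \cite{LinShi1} and for partially observed systems with jumps \cite{LinShi2}.

This paper concerns the problem of Khallout and Chala \cite{KC}. The state $X=(x,y,z,r)$ associated with a control $v$ solves
\begin{equation}\label{state}
\left\{
\begin{aligned}
dx&=b(t,X,v)\,dt+\sigma(t,X,v)\,dW+\int_\Gamma\gamma(t,X,v,\lambda)\,\tN(dt,d\lambda),\\
dy&=-g(t,X,v)\,dt+z\,dW+\int_\Gamma r(t,\lambda)\,\tN(dt,d\lambda),\\
x(0)&=d,\qquad y(T)=a.
\end{aligned}
\right.
\end{equation}
For a fixed $\theta>0$ one minimizes $J^\theta(v)=\E[A^v]$, where
\begin{equation}\label{cost}
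A^v=e^{\theta\Theta^v},\qquad
\Theta^v=\int_0^Tf(t,X^v,v)\,dt+\Phi(x^v(T))+\Psi(y^v(0)).
\end{equation}
The main results of \cite{KC} are a necessary condition (Theorem 3.2 there) and a sufficient condition (Theorem 4.1 there). We prove corrected versions of both, under the same numbers.

The necessary condition cannot be proved exactly as printed, because it is false. Signs must be repaired in the monotonicity assumption and in the adjoint equation. Boundedness of the costs, which \cite{KC} invokes inside a proof, must be stated as an assumption. Finally, the conclusion is a variational inequality; we deduce minimality of the Hamiltonian when the latter is convex in the control. Remarks \ref{rem:hyp} and \ref{rem:statement} list the changes, and Section 5 gives counterexamples.

The argument in \cite{KC} enlarges the state, quotes a well-posedness theorem and a risk-neutral maximum principle, and removes the extra adjoint variable by a quadratic backward equation and Girsanov's theorem. We use none of these. The linear operator that sends the coefficients of \eqref{state} to its solution is skew-adjoint. Consequently one application of Banach's theorem solves the state equation on any time interval, and the same lemma solves the adjoint equation. The identity expressing skew-adjointness also gives the stability estimate and the duality formula. The exponential is handled by the inequalities
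\begin{equation}\label{tangent}
\theta A^u(\Theta^v-\Theta^u)\ \le\ A^v-A^u\ \le\ \theta A^v(\Theta^v-\Theta^u).
\end{equation}
The right one gives necessity and the left one gives sufficiency.

Several ingredients are known. The closest proof is that of Meng \cite{Meng17}, who obtains both conditions from a formula for the cost difference, without a variational equation. His problem is risk-neutral and partially observed, its forward equation does not involve the backward variables, and he uses quoted solvability results and fourth-moment estimates. Lemma \ref{lem:linear} is the computation behind uniqueness in \cite{HuPeng,PengWu}. Lemma \ref{lem:fixed} is Zarantonello's contraction \cite{Z}, applied to a Hammerstein equation of the kind studied in \cite{DM}. Related Hilbert space formulations appear in \cite{BS,Meynard,Keyworth}. Division by the martingale $V$ comes from \cite{DTT}, and the convexity argument of Section 4 is the usual one \cite{FOS,Meng09}. Our contribution is to combine these ideas into a complete proof that needs no continuation, no derivative of the state, no Gronwall inequality and no moments beyond the second.

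Section 2 states the assumptions and solves the state equation. Sections 3 and 4 prove the necessary and the sufficient conditions. Section 5 contains the examples, and Section 6 some closing remarks.

\section{Problem and settings}

Let $(\mathcal F_t)_{t\le T}$ be the augmented filtration of a real Brownian motion $W$ and an independent Poisson random measure $N$ on $[0,T]\times\Gamma$, where $\Gamma\subset\R\setminus\{0\}$. The compensator of $N$ is $m(d\lambda)dt$, with $m$ a $\sigma$-finite L\'evy measure, and $\tN=N-m\,dt$. We fix $d\in\R$ and $a\in L^2(\mathcal F_T)$.

Besides basic It\^o calculus we use the martingale representation theorem (see \cite{TangLi}): every square-integrable martingale is a constant plus $\int z\,dW+\iint r\,d\tN$, with unique predictable square-integrable $z$ and $r$.

\begin{notation}
Let $\cE=\R^3\times L^2(m)$, with inner product $X\cdot X'$ and norm $|X|$. Let $\cM$ be the Hilbert space of square-integrable predictable $\cE$-valued processes, with inner product $\langle X,X'\rangle=\E\int_0^TX\cdot X'\,dt$ and norm $\|X\|$. The norm of $L^2(\Omega)$ is $\|\cdot\|_2$, and ``a.e.'' refers to $dt\otimes d\mathbb P$. A c\`adl\`ag process is replaced by its left limit when used as an integrand or as a component of an element of $\cM$. The constant $C$ may change from line to line.
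\end{notation}

\begin{definition}
Let $U\subset\R$ be nonempty and convex. The set $\cU$ of admissible controls consists of the predictable $U$-valued processes $v$ with $\E\sup_t|v(t)|^2<\infty$. A control is optimal if it minimizes $J^\theta$ over $\cU$.
\end{definition}

Put $M=(-g,b,\sigma,\gamma)$, a map with values in $\cE$. The maps $M$ and $f$ may be random; they are jointly measurable, predictable in $(t,\omega)$ and Borel in $(X,v)\in\cE\times U$. All constants in the following assumptions are uniform.

\begin{itemize}
\item[\Hyp1] For $v\in\cU$, we have $M(\cdot,0,v)\in\cM$ and $\int_0^T|f(t,0,v)|\,dt<\infty$ a.s.
\item[\Hyp2] $|M(t,X,v)-M(t,X',v)|\le k|X-X'|$.
\item[\Hyp3] For some $\beta>0$, either $M$ or $-M$ satisfies
\[
\big(M(t,X,v)-M(t,X',v)\big)\cdot(X-X')\le-\beta|X-X'|^2 .
\]
\item[\Hyp4] $\Phi$ and $\Psi$ are $C^1$, with derivatives of linear growth. The real functions $f$ and $P\cdot M$, for each $P\in\cE$, are $C^1$ in $(X,v)$, and
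\[
|f_X|+|f_v|\le C(1+|X|+|v|),\qquad |\partial_v(P\cdot M)|\le C|P|(1+|X|+|v|).
\]
\item[\Hyp5] $f$, $\Phi$ and $\Psi$ are bounded.
\end{itemize}

\begin{remark}\label{rem:hyp}
In \cite{KC} the monotonicity condition is attributed to Wu, but it is printed with $+\beta$ and with $M=(b,\sigma,-g)$. We use the standard sign and ordering \cite{PengWu,Wu}; see Example \ref{ex:sign}, and Remark \ref{rem:weak} for the degenerate form of the condition. Regularity of $\gamma$ and differentiability in $v$ are used in \cite{KC} without being listed. Assumption \Hyp5 is made in the proof of Lemma 3.2 there. We need it only for necessity, where it cannot simply be dropped (Example \ref{ex:bounded}).
\end{remark}

We first treat the coefficients as given processes. For $F=(F_0,F_1,F_2,F_3)\in\cM$, consider
\begin{equation}\label{linear}
\begin{aligned}
dx&=F_1\,dt+F_2\,dW+\int_\Gamma F_3\,\tN(dt,d\lambda),& x(0)&=d,\\
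dy&=F_0\,dt+z\,dW+\int_\Gamma r\,\tN(dt,d\lambda),& y(T)&=a.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:linear}
System \eqref{linear} has a unique solution $X=S(d,a,F)$ in $\cM$. The map $S$ is linear, and
\begin{equation}\label{bound}
\|X\|+\big\|\sup_t(|x(t)|+|y(t)|)\big\|_2\le C(|d|+\|a\|_2+\|F\|).
\end{equation}
If also $X'=S(d',a',F')$, then
\begin{equation}\label{parts}
\E\big[xy'+yx'\big]_{t=0}^{t=T}=\langle F,X'\rangle+\langle F',X\rangle .
\end{equation}
In particular, $K=S(0,0,\cdot)$ is a bounded operator on $\cM$ with $\langle F,KF\rangle=0$.
\end{lemma}

\begin{proof}
The first line of \eqref{linear} defines $x$. The second forces $y(t)=\E[a-\int_t^TF_0\,ds\mid\mathcal F_t]$, with $(z,r)$ representing the martingale $\E[a-\int_0^TF_0\,ds\mid\mathcal F_t]$. The It\^o isometry and Doob's inequality give \eqref{bound}. By the product rule, $xy'+yx'$ has drift $F\cdot X'+F'\cdot X$. Its local martingale part is a martingale, by \eqref{bound} and the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities. This proves \eqref{parts}. For $X=X'=KF$ the left side of \eqref{parts} vanishes.
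\end{proof}

\begin{lemma}\label{lem:fixed}
Let $F:\cM\to\cM$ be $k$-Lipschitz, and suppose that $F$ or $-F$ satisfies
\[
\langle F(X)-F(X'),X-X'\rangle\le-\beta\|X-X'\|^2
\]
with $\beta>0$. Then, for any $d\in\R$ and $a\in L^2(\mathcal F_T)$, the equation $X=S(d,a,F(X))$ has a unique solution in $\cM$.
\end{lemma}

\begin{proof}
With $X^0=S(d,a,0)$, the equation is $X=X^0+KF(X)$. Replacing $(K,F)$ by $(-K,-F)$ if necessary, we may assume that $F$ satisfies the inequality. Put $\mu=k^2/\beta$ and $G(X)=X+F(X)/\mu$. Expanding the square gives
\[
\|G(X)-G(X')\|^2\le(1-\beta^2/k^2)\|X-X'\|^2 .
\]
Since $\langle(I+\mu K)h,h\rangle=\|h\|^2$, the Lax--Milgram lemma shows that $I+\mu K$ is invertible. Since $\|(I+\mu K)h\|^2=\|h\|^2+\|\mu Kh\|^2$, the operator $\mu K(I+\mu K)^{-1}$ has norm at most one. The equation is equivalent to
\[
X=(I+\mu K)^{-1}X^0+\mu K(I+\mu K)^{-1}G(X),
\]
and the right side is a contraction.
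\end{proof}

For two controls $u,v$, the symbol $\Delta$ denotes the value at $v$ minus the value at $u$; it never denotes a jump. Thus $\Delta X=X^v-X^u$ and $\Delta M=M(\cdot,X^v,v)-M(\cdot,X^u,u)$.

\begin{proposition}\label{prop:state}
Under \Hyp1--\Hyp3, equation \eqref{state} has a unique solution $X^v\in\cM$ for each $v\in\cU$, and
\[
\|\Delta X\|+\|\Delta x(T)\|_2+|\Delta y(0)|\le C\,\|M(\cdot,X^u,v)-M(\cdot,X^u,u)\|.
\]
\end{proposition}

\begin{proof}
Equation \eqref{state} reads $X=S(d,a,M(\cdot,X,v))$, so Lemma \ref{lem:fixed} applies. Let $h=M(\cdot,X^u,v)-M(\cdot,X^u,u)$. As $\Delta X=K\Delta M$, we have $\langle\Delta M,\Delta X\rangle=0$, and \Hyp3 gives
\[
\beta\|\Delta X\|^2\le|\langle\Delta M-h,\Delta X\rangle|\le\|h\|\,\|\Delta X\|.
\]
Hence $\|\Delta M\|\le(1+k/\beta)\|h\|$, and \eqref{bound} finishes the proof.
\end{proof}

\section{Necessary optimality conditions and adjoint process}

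Assume \Hyp1--\Hyp4 and fix $u\in\cU$. Write $A=A^u$, $V(t)=\E[A\mid\mathcal F_t]$, $\Phi'=\Phi'(x^u(T))$ and $\Psi'=\Psi'(y^u(0))$. We suppose that
\begin{equation}\label{integrable}
\E A<\infty,\qquad A\Phi'\in L^2(\Omega),\qquad Vf_X(\cdot,X^u,u)\in\cM .
\end{equation}
By \Hyp4 this holds whenever $A$ is bounded, and in particular under \Hyp5.

For $P=(-p_3,p_2,q_2,\pi_2)\in\cE$, define the Hamiltonian
\begin{align*}
\tH(t,X,v,P)&=V(t-)f(t,X,v)+P\cdot M(t,X,v)\\
&=Vf+bp_2+\sigma q_2+gp_3+\int_\Gamma\gamma\pi_2\,m(d\lambda).
\end{align*}
Its derivatives $\tH_X=(\tH_x,\tH_y,\tH_z,\tH_r)\in\cE$ and $\tH_v$ are evaluated at $(t,X^u,u,P)$ unless stated otherwise. The adjoint equation is $P=S(-V(0)\Psi',A\Phi',-\tH_X)$, that is,
\begin{equation}\label{adjoint}
\begin{aligned}
dp_2&=-\tH_x\,dt+q_2\,dW+\int_\Gamma\pi_2\,\tN(dt,d\lambda),& p_2(T)&=A\Phi',\\
dp_3&=\tH_y\,dt+\tH_z\,dW+\int_\Gamma\tH_r\,\tN(dt,d\lambda),& p_3(0)&=V(0)\Psi'.
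\end{aligned}
\end{equation}

\begin{lemma}\label{lem:dual}
Under \Hyp1--\Hyp4 and \eqref{integrable}, equation \eqref{adjoint} has a unique solution $P\in\cM$. For $v\in\cU$, put $\Delta\tH=V\Delta f+P\cdot\Delta M$ and
\[
D=\int_0^T\Delta f\,dt+\Phi'\Delta x(T)+\Psi'\Delta y(0).
\]
If the negative part of $V\Delta f$ is integrable on $[0,T]\times\Omega$, then, in $(-\infty,\infty]$,
\begin{equation}\label{dual}
\E[AD]=\E\int_0^T\big(\Delta\tH-\tH_X\cdot\Delta X\big)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
We have $\tH_X=Vf_X+B_tP$, where the linear map $B_t$ is given by
\[
B_tP\cdot Q=\lim_{s\to0}s^{-1}P\cdot\big(M(t,X^u+sQ,u)-M(t,X^u,u)\big).
\]
By \Hyp2, $|B_tP|\le k|P|$. Taking $Q=P$ and using \Hyp3, we get $\pm B_tP\cdot P\le-\beta|P|^2$ with a fixed sign. So Lemma \ref{lem:fixed} applies to $P\mapsto-\tH_X$.

Formula \eqref{parts} for $\Delta X=S(0,0,\Delta M)$ and $P$ reads
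\[
\E[A\Phi'\Delta x(T)]+V(0)\Psi'\Delta y(0)=\langle\Delta M,P\rangle-\langle\tH_X,\Delta X\rangle .
\]
Here $V(0)=\E A$, and $\Psi'\Delta y(0)$ is deterministic. It remains to add the identity $\E[A\int_0^T\Delta f\,dt]=\E\int_0^TV\Delta f\,dt$. This follows from Tonelli's theorem and conditioning on $\mathcal F_t$, applied to the positive and negative parts of $\Delta f$.
\end{proof}

\begin{theorem}\label{thm:weighted}
Assume \Hyp1--\Hyp5. If $u$ is optimal, then, a.e.,
\begin{equation}\label{VI}
\tH_v(t)\,(c-u(t))\ge0\qquad\text{for all }c\in U.
\end{equation}
\end{theorem}

\begin{proof}
Fix $c\in U$ and a predictable set $O$, and put $w=\mathbf 1_O\,(c-u)/(1+|c-u|)$. Let $\eps$ run through $2^{-n}$, $n\ge1$. The control $v=u+\eps w$ is admissible, because $U$ is convex and $|w|\le1$. By \Hyp4,
\[
|M(t,X^u,v)-M(t,X^u,u)|\le C\eps(1+|X^u|+|u|).
\]
Proposition \ref{prop:state} therefore gives $\|\eta_\eps\|_2\le C\eps$, where
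\[
\eta_\eps=\eps+\Big(\int_0^T|\Delta X|^2dt\Big)^{1/2}+|\Delta x(T)|+|\Delta y(0)| .
\]
These bounds are summable in $\eps$. So the process $R$ and the random variable $\rho$ defined by
\begin{align*}
R&=1+|u|+|X^u|+\sum_\eps|\Delta X|,\\
\rho&=\Big(\int_0^TR^2dt\Big)^{1/2}+|x^u(T)|+|y^u(0)|+\sum_\eps\eta_\eps
\end{align*}
are square integrable. In particular $\Delta X\to0$ a.e.\ and $\eta_\eps\to0$ a.s.

Write $\Delta\tH=\overline H_X\cdot\Delta X+\eps\overline H_vw$, where the bars denote the averages of $\tH_X$ and $\tH_v$ over the segment from $(X^u,u)$ to $(X^v,v)$. On this segment $|\tH_X|\le C(R+|P|)$ and $|\tH_v|\le CR(1+|P|)$. By dominated convergence on $[0,T]\times\Omega$, we have $\overline H_X\to\tH_X$ in $L^2$ and $\overline H_v\to\tH_v$ in $L^1$. Since $\|\Delta X\|\le C\eps$, formula \eqref{dual} becomes
\[
\E[AD]=\eps\,\E\int_0^T\tH_vw\,dt+o(\eps).
\]
Likewise the averaged derivatives of $\Phi$ and $\Psi$ are bounded by $C\rho$ and converge to $\Phi'$ and $\Psi'$ in $L^2(\Omega)$. Hence $\E|\Delta\Theta-D|=o(\eps)$. Next, \Hyp4 gives $|\Delta\Theta|\le C\rho\eta_\eps$. So $A^v\to A$ a.s., boundedly by \Hyp5, and
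\[
\E|(A^v-A)\Delta\Theta|\le C\|(A^v-A)\rho\|_2\,\|\eta_\eps\|_2=o(\eps).
\]
By optimality, \eqref{tangent} and these three estimates,
\[
0\le\frac{J^\theta(v)-J^\theta(u)}{\theta}\le\E[A^v\Delta\Theta]
=\eps\,\E\int_0^T\tH_vw\,dt+o(\eps).
\]
Thus $\E\int_0^T\tH_vw\,dt\ge0$. The choice $O=\{\tH_v\,(c-u)<0\}$ shows that this set is null. Letting $c$ range over a countable dense subset of $U$ gives \eqref{VI}.
\end{proof}

\subsection{Risk-sensitive form of the adjoint equation}

To reach the variables of \cite{KC} it remains to divide by $V$. Define
\[
H^\theta(t,X,v)=f+b\,\tp_2+\sigma\,\tq_2+g\,\tp_3+\int_\Gamma\gamma\,\tpi_2\,m(d\lambda),
\]
with derivatives evaluated at $(t,X^u,u)$. Put $dW^\theta=dW-\theta l\,dt$ and $\tN^\theta=\tN-\theta L\,m(d\lambda)dt$, and consider the system
\begin{equation}\label{RS}
\left\{
\begin{aligned}
dV&=\theta V\Big(l\,dW+\int_\Gamma L\,\tN(dt,d\lambda)\Big),\\
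d\tp_2&=-H^\theta_x\,dt+(\tq_2-\theta l\tp_2)\,dW^\theta
+\int_\Gamma\frac{\tpi_2-\theta L\tp_2}{1+\theta L}\,\tN^\theta(dt,d\lambda),\\
d\tp_3&=H^\theta_y\,dt+(H^\theta_z-\theta l\tp_3)\,dW^\theta
+\int_\Gamma\frac{H^\theta_r-\theta L\tp_3}{1+\theta L}\,\tN^\theta(dt,d\lambda),\\
V(T)&=A,\qquad\tp_2(T)=\Phi',\qquad\tp_3(0)=\Psi',
\end{aligned}
\right.
\end{equation}
in the class
\begin{equation}\label{class}
\E\Big[\sup_t\big(\tp_2^{\,2}+\tp_3^{\,2}+V^2\big)
+\int_0^T\Big(\tq_2^{\,2}+l^2+\int_\Gamma(\tpi_2^{\,2}+L^2)\,m(d\lambda)\Big)dt\Big]<\infty .
\end{equation}

\begin{theorem}[Necessary conditions]\label{thm:nec}
Assume \Hyp1--\Hyp5, and let $u$ be optimal. Then \eqref{RS} has a unique adapted solution $(V,l,L,\tp_2,\tq_2,\tpi_2,\tp_3)$ satisfying \eqref{class}. Moreover $H^\theta_X\in\cM$ and, a.e.,
\begin{equation}\label{RSVI}
H^\theta_v(t)\,(c-u(t))\ge0\qquad\text{for all }c\in U.
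\end{equation}
If in addition $H^\theta(t,X^u(t),\cdot)$ is convex, then, a.e.,
\begin{equation}\label{minimum}
H^\theta(t,X^u(t),u(t))-H^\theta(t,X^u(t),c)\le0\qquad\text{for all }c\in U.
\end{equation}
\end{theorem}

\begin{proof}
In the class \eqref{class}, the equation for $V$ forces $V(t)=\E[A\mid\mathcal F_t]$. By \Hyp5 this martingale lies between two positive constants, so martingale representation gives a unique square-integrable pair $(l,L)$. At each atom of $N$ we have $1+\theta L=V(t)/V(t-)$, which also lies between two positive constants. The predictable set where these bounds on $1+\theta L$ fail is not charged by $N$, so it is null for the compensator.

If $dY=\alpha\,dt+\zeta\,dW^\theta+\int_\Gamma\chi\,\tN^\theta(dt,d\lambda)$, the product rule gives
\begin{equation}\label{product}
d(VY)=V\Big(\alpha\,dt+(\zeta+\theta lY)\,dW
+\int_\Gamma\big((1+\theta L)\chi+\theta LY\big)\tN(dt,d\lambda)\Big).
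\end{equation}
Indeed, the compensator of $[V,Y]$ cancels the drifts contained in $W^\theta$ and $\tN^\theta$. By It\^o's formula, $p_2/V$ and $p_3/V$ have differentials of the form assumed for $Y$. Now substitute
\[
(p_2,q_2,\pi_2,p_3)=V\,(\tp_2,\tq_2,\tpi_2,\tp_3),\qquad\text{so that}\quad\tH=VH^\theta .
\]
Comparing coefficients in \eqref{product} shows that \eqref{adjoint} is equivalent to the equations for $\tp_2$ and $\tp_3$ in \eqref{RS}. The substitution preserves square integrability in both directions. Existence, uniqueness and integrability thus follow from Lemma \ref{lem:dual} and \eqref{bound}. Dividing \eqref{VI} by $V$ gives \eqref{RSVI}, which implies \eqref{minimum} for a convex function.
\end{proof}

\begin{remark}\label{rem:statement}
In \cite{KC}, the inequality $\partial H^\theta\le0$, which is \eqref{minimum}, is asserted without convexity. The proof there divides a variational inequality by $\theta V$, and this yields only \eqref{RSVI}. Example \ref{ex:min} shows that \eqref{minimum} can fail.

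The Hamiltonian and the adjoint system appear in \cite{KC} in versions that disagree; compare the statement of Lemma 3.3 there with the end of its proof. Our $H^\theta$ is determined by the relation $\tH=VH^\theta$, which is used, up to the constant $\theta$, in the proof of Theorem 3.2 there. Our signs are those for which the duality relations in Section 4 of \cite{KC} hold; see also Example \ref{ex:sign}. The divisor $1+\theta L$, absent from \cite{KC}, is dictated by \eqref{product}.
\end{remark}

\section{Risk-sensitive sufficient optimality conditions}

We do not assume \Hyp5 here, since a bounded convex function on $\R$ is constant. We keep only its consequence \eqref{integrable}, and only at the candidate control. As $V>0$, the hypotheses on $\tH$ below can equally be stated for $H^\theta=\tH/V$.

\begin{theorem}[Sufficient conditions]\label{thm:suf}
Assume \Hyp1--\Hyp4. Let $u\in\cU$ satisfy \eqref{integrable}, and let $P$ solve \eqref{adjoint}. Suppose that $\Phi$ and $\Psi$ are convex, and that $(X,v)\mapsto\tH(t,X,v,P(t))$ is convex a.e. If \eqref{VI} holds, then $u$ is optimal.
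\end{theorem}

\begin{proof}
Let $v\in\cU$. By convexity and \eqref{VI},
\[
\Delta\tH-\tH_X\cdot\Delta X\ge\tH_v\,(v-u)\ge0 .
\]
In particular $V\Delta f$ is bounded below by the integrable process $\tH_X\cdot\Delta X-P\cdot\Delta M$. So \eqref{dual} applies and gives $\E[AD]\ge0$. Convexity of $\Phi$ and $\Psi$ gives $\Delta\Theta\ge D$. By \eqref{tangent}, $J^\theta(v)-J^\theta(u)\ge\theta\,\E[AD]\ge0$.
\end{proof}

\section{Examples: why the corrections are needed}

\begin{example}[The signs]\label{ex:sign}
Let $T=\pi/2$, and suppose that there are no jumps. With $+\beta$ in place of $-\beta$, assumption \Hyp3 follows from \Hyp2. It then admits the classical unsolvable system $b=y$, $g=x$, $\sigma=0$, $d=0$, $a=1$ (compare \cite[Example 3.2]{LiMin}). Here $(\E x)'=\E y$ and $(\E y)'=-\E x$, so $\E y(T)=y(0)\cos T=0\ne a$.

The same obstruction affects the drift $-H^\theta_y$ printed in \cite{KC} for $\tp_3$. Take $M=-X$, $d=a=0$, $f=\Phi=0$ and $\Psi=\sin$. Then \Hyp1--\Hyp5 hold, every control is optimal, $X=0$ and $V=1$. The printed equations give $(\E\tp_2)'=-\E\tp_3$ and $(\E\tp_3)'=\E\tp_2$. The condition $\tp_2(T)=0$ then forces $\tp_3(0)=0$, whereas $\Psi'(0)=1$.
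\end{example}

\begin{example}[Unbounded costs]\label{ex:bounded}
Take $d=a=0$ and $M=(W(t)-x,\,-y,\,1-z,\,-r)$, so that $X=(W,0,0,0)$ for every control. Let $f=\Psi=0$ and $\Phi(x)=x^2/(4\theta T)$. Then \Hyp1--\Hyp4 hold, and every control is optimal with cost $\sqrt2$. But $\E[V(T)^2]=\E\exp(W(T)^2/(2T))=\infty$. So \eqref{class}, which is part of the conclusion in \cite{KC}, fails.
\end{example}

\begin{example}[The Hamiltonian need not be extremal]\label{ex:min}
Take $U=[-1,1]$, $d=a=0$ and $M=(-x,\,-y,\,v-z,\,-r)$. Put $\kappa(t)=\tanh(T-t)$ and $\nu=\kappa/(1+\kappa)$. Using $\kappa'=\kappa^2-1$, one checks that the state is given by
\[
dx=-\kappa x\,dt+(1-\nu)v\,dW,\qquad y=\kappa x,\qquad z=\nu v,\qquad r=0 .
\]
Let $\Phi=\Psi=0$ and $f=v^4+\sin^3z-\sin^3(\nu(t)v)$. Then \Hyp1--\Hyp5 hold and $J^\theta(v)=\E\exp(\theta\int_0^Tv^4dt)$, so $u=0$ is the unique optimal control. However, for every $X$,
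\[
H^\theta(t,X,c)-H^\theta(t,X,0)=\tq_2\,c-\sin^3(\nu(t)c)+c^4 .
\]
For $t<T$ this takes both signs near $c=0$, whatever the value of $\tq_2$. The optimal control therefore neither minimizes nor maximizes the Hamiltonian, under any sign convention for the adjoint equation.
\end{example}

\section{Conclusion and remarks}

Both optimality conditions rest on formula \eqref{parts}. With zero boundary data it makes $K$ skew-adjoint, which gives the state, the adjoint process and the stability estimate. Applied to a difference of states and the adjoint process, it gives \eqref{dual}. We end with a variant of the monotonicity assumption, which was not needed above.

\begin{remark}\label{rem:weak}
The theorems remain true if the right side of \Hyp3 is weakened to $-\beta|\Pi(X-X')|^2$, where $\Pi$ is the projection on $x$ or the projection on $(y,z,r)$, as in \cite{PengWu,Wu}. Only Lemma \ref{lem:fixed} and the estimate of Proposition \ref{prop:state} need attention, since $B_t$ inherits the weaker inequality.

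Let $F$ act pointwise, be Lipschitz with $F(0)\in\cM$, and satisfy the weaker condition. Suppose that $X=S(d,a,F(X)+h)$ and $X'=S(d,a,F(X')+h')$. Skew-adjointness gives
\[
\beta\|\Pi(X-X')\|^2\le\|h-h'\|\,\|X-X'\|.
\]
The remaining components solve a Lipschitz forward or backward equation, whose standard $L^2$ stability estimate \cite{TangLi} gives
\[
\|X-X'\|\le C\big(\|\Pi(X-X')\|+\|h-h'\|\big).
\]
Hence $\|X-X'\|\le C\|h-h'\|$, which proves uniqueness and stability.

For existence, apply Lemma \ref{lem:fixed} to $F\mp\delta I$, with $\delta>0$ and the sign that strengthens the monotonicity. This gives a solution $X^\delta$ with $h=\mp\delta X^\delta$. Comparison with $X^0=S(d,a,0)$, for which $h'=-F(X^0)$, shows that $X^\delta$ is bounded as $\delta\downarrow0$. Then $\|X^\delta-X^{\delta'}\|\le C(\delta+\delta')$ for small $\delta,\delta'>0$, and the limit solves $X=S(d,a,F(X))$.
\end{remark}

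\end{document}
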